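\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\rme}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cLham}{\mathcal{L}_{\rm ham}}
\newcommand{\cLFD}{\mathcal{L}_{\rm FD}}
\newcommand{\cLNH}{\mathcal{L}_{\rm NH}}
\newcommand{\Tr}{\operatorname{Tr}}
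\newcommand{\dv}{\operatorname{div}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tht}{\theta}
\newcommand{\dt}{\Delta t}
\newcommand{\Nd}{N_{\mathrm{data}}}
\newcommand{\Sx}{\Sigma_{\mathbf{x}}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\title{Adaptive Langevin dynamics is ergodic\\ with a mini-batching noise of any rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive Langevin dynamics compensates for the noise of mini-batch gradients through a friction which evolves by feedback. Its convergence theory requires noise on every momentum, whereas mini-batching noise often has low rank. We show that this requirement disappears when the friction is a full matrix. For every smooth, positive and bounded target density, in any dimension, the dynamics is ergodic and mixing as soon as its constant noise covariance is not zero. One scalar Brownian motion is therefore enough. This answers an ergodicity question left open by Sekkat and Stoltz for covariances of full rank. When the rank is at least two, we also obtain rates. Trajectory averages converge at the Monte Carlo rate up to logarithms, with constants polynomial in the dimension, and the law converges in total variation at a stretched exponential rate. The estimate on averages is proved for the numerical scheme itself, with no injected noise, with non Gaussian mini-batching noise, and with a covariance which may depend weakly on the parameter. The proofs rest on identities between Lie brackets whose length does not depend on the dimension, and on a fluctuation identity.
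\end{abstract}

\section{Introduction}

Stochastic gradient samplers approximate averages with respect to a posterior distribution~$\pi$ on~$\R^d$ while reading only a few data points per iteration~\cite{WT11}. The resulting error on the force acts as a source of heat. Its covariance is unknown, and it is often singular: its rank is less than the number of data points, and much smaller ranks are reported for neural networks~\cite{CS18}. Adaptive Langevin dynamics (AdL)~\cite{JL11,Ding14} removes the extra heat with a friction~$\xi$ driven by a Nos\'e--Hoover feedback. When~$\xi$ is a $d\times d$ matrix and the covariance is constant, AdL has an explicit invariant measure with marginal~$\pi$.

Sekkat and Stoltz~\cite{SS21} relate the bias of AdL to the distance between the covariance and the space of admissible frictions. Their estimates are conditional on ergodicity and on a resolvent bound. They point out that ergodicity is far from obvious for a matrix friction, since a noise of dimension~$d$ has to randomize about~$d^2/2$ variables. In their setting, a Gaussian noise of full rank is injected on top of the mini-batching noise. We ask here how much noise AdL actually needs, and whether the mini-batches alone can supply it.

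The convergence results we know of all rely on a noise acting on every momentum. For a scalar friction, exponential convergence was proved with a Lyapunov function in~\cite{Herzog18} and by hypocoercivity in~\cite{LSS20}. The low temperature regime is studied in~\cite{Delande24}, and in~\cite{Delande26} for a class of equations which includes a generalization of AdL with a matrix variable. The error bounds for discretized thermostats in~\cite{CDC15} assume that a Poisson equation has a regular solution. Recent guarantees for other stochastic gradient samplers, such as~\cite{PW26,YWLK26}, also use injected noise. Without it, stochastic gradient descent gives only an approximation of the posterior~\cite{MHB17}, and an anisotropic noise is known to cause a bias~\cite{CS18,SDRSR26}. When noise acts on a few variables only, ergodicity is usually obtained from the structure of the potential, for instance for chains of oscillators~\cite{EPR99}, for controllable mechanical systems~\cite{BO07}, or for harmonic systems with distinct frequencies~\cite{LNT09}.

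We prove that AdL with a friction matrix needs no such structure. Our contributions are the following.
\begin{itemize}
\item For any constant covariance other than zero, and any smooth, positive and bounded~$\pi$, the dynamics is ergodic and mixing (Theorem~\ref{th:ergodic}). This is false for Langevin dynamics, and for AdL with a scalar or a diagonal friction (Remark~\ref{rem:others}).
\item Suppose that the covariance is within a relative distance~$\delta$ of a constant matrix whose \emph{second largest} eigenvalue is~$\lambda>0$. The other $d-2$ eigenvalues may vanish. We run the numerical scheme of~\cite{SS21} with time step~$\dt$ and no injected noise. Under regularity assumptions, and with high probability,
\begin{equation}
\label{eq:intro}
\left|\frac1M\sum_{m=0}^{M-1}\phi\big(\tht^{m+\frac12}\big)-\int\phi\,d\pi\right|
\leq \frac{\mathrm{poly}(d)}{\sqrt{\lambda M\dt}}
\end{equation}
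up to logarithmic factors. This holds until the right hand side reaches a floor determined by~$\delta$ and~$\dt$ (Theorem~\ref{th:scheme}). For smooth strongly log-concave posteriors of exponential families, mini-batches of size one then give an accuracy~$\epsilon$ in $\mathrm{poly}(d)\,\epsilon^{-6}$ iterations, again up to logarithms (Corollary~\ref{cor:cost}).
\item For a constant covariance of rank at least two, the law of the continuous dynamics converges in total variation like~$\exp(-t^c)$, with a universal~$c>0$ (Theorem~\ref{th:TV}).
\end{itemize}

H\"ormander's condition can fail on an invariant set in our setting, so the usual approach by a minorization condition is not available. We use instead that the feedback rotates the momenta which receive no noise into the off-diagonal entries of the friction. With two noisy directions, these rotations do not commute. A fixed number of brackets then separates the Hamiltonian part of the generator from the thermostat part, whatever the potential and the dimension. Turning bracket identities into explicit solutions of an underdetermined equation is the method of algebraic solvability~\cite{Gromov86,CL14}. The way we use these solutions is inspired by variational bounds on asymptotic variances~\cite{KLO12}, by the forward--backward decomposition of~\cite{LZ88}, and by integral fluctuation theorems~\cite{Seifert05}.

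The paper is organized as follows. Section~\ref{sec:ergodicity} presents the dynamics and proves its ergodicity. Section~\ref{sec:scheme} is devoted to error estimates for the numerical scheme, and Section~\ref{sec:TV} to convergence in total variation. Limitations and open questions are discussed in Section~\ref{sec:discussion}. Two routine computations are postponed to the appendices.

\section{Adaptive Langevin dynamics with a noise of arbitrary rank}
\label{sec:ergodicity}

We fix the notation in Section~\ref{sec:presentation} and state the ergodicity result in Section~\ref{sec:statement}. The bracket computations on which the whole paper relies are gathered in Section~\ref{sec:brackets}. The proof is completed in Section~\ref{sec:proof1}.

\subsection{Presentation of the dynamics}
\label{sec:presentation}

Throughout, $\pi=\rme^{-V}$ is a smooth, positive and bounded probability density on~$\R^d$. We write~$|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, and~$\Sym_d$ for the space of symmetric matrices. A constant is called universal if it depends on nothing, in particular not on~$d$.

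As in~\cite{SS21}, $\widehat F_n(\tht)$ is an unbiased estimator of~$-\nabla V(\tht)$ computed from~$n$ data points, and its covariance is written $\varepsilon(n)\Sx(\tht)$. The AdL dynamics is
\begin{equation}
\label{eq:AdL}
\left\{\begin{aligned}
d\tht_t&=p_t\,dt,\\
dp_t&=-\left(\nabla V(\tht_t)+\xi_tp_t\right)dt+\sqrt2\,A(\tht_t)^{1/2}\,dW_t,\\
d\xi_t&=\eta^{-1}\left(p_tp_t^T-\Id\right)dt,
\end{aligned}\right.
\qquad A(\tht)=\Gamma+\frac{\varepsilon(n)\dt}{2}\Sx(\tht).
\end{equation}
Here $\eta>0$, and~$\Gamma$ accounts for the injected noise. We are mostly interested in the case~$\Gamma=0$. The antisymmetric part~$J$ of~$\xi_t$ is conserved, so that $x_t=(\tht_t,p_t,\xi_t)$ evolves in
\[
\Xi=\R^d\times\R^d\times(J+\Sym_d).
\]
In this section, $A(\tht)=S$ is a constant positive semidefinite matrix. We set $\zeta=\xi-S$, and denote by~$\nu$ the probability measure on~$\Xi$ with density proportional to~$\rme^{-H}$, where
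\[
H=V(\tht)+\frac12|p|^2+\frac\eta2|\zeta|^2.
\]
Its marginal in~$\tht$ is~$\pi$.

Dividing~$t$ and~$\tht$ by~$\sqrt\eta$ and multiplying~$\xi$ and~$A$ by~$\sqrt\eta$ leads to the same equations with~$\eta=1$. The equations also keep their form under orthogonal changes of basis. In all proofs we therefore take
\[
\eta=1,\qquad S=\mathrm{diag}(\lambda_1,\dots,\lambda_d),\qquad \lambda_1\geq\dots\geq\lambda_d\geq0.
\]
For a symmetric matrix~$B$, possibly depending on~$x$, let~$\partial_B$ be the derivative with respect to~$\zeta$ in the direction~$B$. The generator is $\cL=\cT+\cLFD$, with $\cT=\cLham+\cLNH$ and
\[
\cLham=p\cdot\nabla_\tht-\nabla V\cdot\nabla_p,\qquad
\cLNH=-\zeta p\cdot\nabla_p+\partial_{pp^T-\Id},\qquad
\cLFD=-\sum_{i=1}^d\lambda_i\partial_{p_i}^*\partial_{p_i}.
\]
Adjoints are taken in~$L^2(\nu)$. For a vector field~$X$,
\begin{equation}
\label{eq:adjoint}
X^*g=-Xg+(XH-\dv X)\,g.
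\end{equation}
In particular $\partial_{p_i}^*=p_i-\partial_{p_i}$. The fields~$\cLham$ and~$\cLNH$ are antisymmetric, since $\cLham H=\dv\cLham=0$ and $\cLNH H=\dv\cLNH=-\Tr\zeta$.

We will use twice the diffusion approximation theorem~\cite[Chapter~7, Corollary~4.2]{EK86}. Consider Markov chains with step~$h\to0$ and converging initial laws. Suppose that the mean and the covariance of one increment, divided by~$h$, converge locally uniformly to the continuous coefficients of a well posed, non explosive SDE. Suppose also that increments larger than any fixed size have probability~$o(h)$, locally uniformly. Then the chains converge to the solution of the SDE, in law on path space.

The function $H_1=1+H-\inf V+|\tht|^2$ has compact sublevel sets, and $|\cT H_1|$ and~$\cLFD H_1$ are bounded above by a multiple of~$H_1$. Hence the flow of~$\cT$ is complete, and the diffusions generated by $\pm\cT+\cLFD$ do not explode. Moreover, for bounded continuous~$f,g$,
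\[
\left\langle\big(\rme^{t\cT/k}\rme^{t\cLFD/k}\big)^kf,g\right\rangle_{L^2(\nu)}
=\left\langle f,\big(\rme^{t\cLFD/k}\rme^{-t\cT/k}\big)^kg\right\rangle_{L^2(\nu)}.
\]
Letting $k\to\infty$ shows that the semigroup~$P_t$ of~\eqref{eq:AdL} preserves~$\nu$, and that its adjoint~$P_t^*$ is the semigroup of the diffusion generated by $\cL^*=-\cT+\cLFD$.

\subsection{Ergodicity of the dynamics}
\label{sec:statement}

\begin{theorem}
\label{th:ergodic}
Suppose that $A(\tht)=S\neq0$, and let~$d\geq1$, $\eta>0$ and~$J$ be arbitrary. If the law of~$x_0$ is absolutely continuous on~$\Xi$, then
\[
\lim_{t\to\infty}\Prob(x_t\in E)=\nu(E)
\]
for every Borel set~$E\subset\Xi$. Moreover, for every $\phi\in L^1(\pi)$,
\[
\lim_{T\to\infty}\frac1T\int_0^T\phi(\tht_t)\,dt=\int\phi\,d\pi\qquad\text{almost surely}.
\]
\end{theorem}

It is observed in~\cite[Section~3.2.1]{SS21} that the conservation of~$J$ is an obstruction to ergodicity on the space of all friction matrices. Theorem~\ref{th:ergodic} shows that it is the only one.

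\begin{remark}
\label{rem:others}
The off-diagonal entries of the friction are essential. Let~$\pi$ be the standard Gaussian and $S=\mathrm{diag}(1,1,0,\dots,0)$, with $d\geq5$. Langevin dynamics with friction~$S$ conserves $\tht_i^2+p_i^2$ for $i\geq3$. With a scalar adaptive friction, the coordinates $\tht_3,\dots,\tht_d$ all solve the same linear equation of second order, so that $(\tht_3,\dots,\tht_d)$ remains in a plane. With a diagonal adaptive friction, each of them is a deterministic Nos\'e--Hoover oscillator, which is not ergodic for large~$\eta$~\cite{LLM07}. The latter result also shows that the condition $S\neq0$ cannot be dropped.
\end{remark}

\begin{remark}
\label{rem:null}
A null set of initial conditions has to be excluded. In the same example, start~\eqref{eq:AdL} from $\tht_0=p_0=0$ and a diagonal~$\xi_0$. Then, for $i\geq3$, the coordinates~$\tht_i$ and~$p_i$ vanish at all times, and $[\xi_t]_{i,i}\to-\infty$. For this reason we use random initial conditions.
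\end{remark}

\subsection{Lie brackets}
\label{sec:brackets}

We work with vector fields on $(0,\infty)\times\Xi$, the first variable being the time~$t$. A field is \emph{generated} by a family of fields if it is obtained from them by finitely many sums, Lie brackets and multiplications by smooth functions. A distribution annihilated by a family is annihilated by all the fields which this family generates. We say that a field is generated \emph{in bounded length} if the number of operations is at most a universal constant, and each multiplier is a universal constant or a coordinate of~$p$, $\zeta$, $\zeta p$ or~$\nabla V$.

We single out the first coordinate by writing
\[
\tht=(s,q),\qquad p=(p_1,a),\qquad b=(\zeta_{i1})_{i\geq2},\qquad Y=(\zeta_{ij})_{i,j\geq2},
\]
with $q,a,b\in\R^{d-1}$. The matrix~$\zeta$ is parametrized by $(\zeta_{11},b,Y)$. For $B\in\Sym_{d-1}$, the derivative~$\partial_B$ acts on~$Y$. Rotations of the pair~$(a,b)$ are generated by
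\[
R=a\cdot\nabla_b-b\cdot\nabla_a.
\]
For an angle~$\alpha$, we set $a_\alpha=a\cos\alpha-b\sin\alpha$ and $\nabla^{\alpha}=\cos\alpha\,\nabla_a-\sin\alpha\,\nabla_b$, and we define
\[
\cK_\alpha=a_\alpha\cdot\nabla_q-\nabla_qV\cdot\nabla^\alpha,\qquad
\cN_\alpha=-Ya_\alpha\cdot\nabla^\alpha+\partial_{a_\alpha a_\alpha^T-\Id}.
\]
Then
\begin{equation}
\label{eq:T}
\cT=(p_1^2-1)\partial_{\zeta_{11}}+p_1(\partial_s+R)+\cK_0+\cN_0-\big(\partial_sV+(\zeta p)_1\big)\partial_{p_1}.
\end{equation}

\begin{lemma}
\label{lem:brackets}
\begin{enumerate}
\item[(i)] The fields~$\partial_{p_1}$ and $\cT-\partial_t$ generate $\partial_{\zeta_{11}}$, $\partial_s+R$ and $\cK_0+\cN_0-\partial_t$ in bounded length.
\item[(ii)] Together with~$\partial_s$, they generate $R$, $\cLham$, $\cN_0-\partial_t$ and~$\partial_{pp^T}$ in bounded length. They also generate $Y^ka\cdot\nabla_b$ for every $k\geq0$.
\item[(iii)] Together with~$\partial_s$ and all the~$\partial_{b_i}$, they generate every vector field.
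\item[(iv)] If $d\geq2$, the fields $\partial_{p_1}$, $\partial_{p_2}$ and $\cT-\partial_t$ generate~$\partial_s$ in bounded length.
\end{enumerate}
\end{lemma}

Part~(ii) will be used on the open set
\[
\cU=\left\{x\in\Xi\ \middle|\ \det\big(a,Ya,\dots,Y^{d-2}a\big)\neq0\right\},
\]
where the fields $Y^ka\cdot\nabla_b$ span all the directions of~$b$. The determinant is a polynomial in~$a$ and the symmetric part of~$Y$. Its part of highest degree is a nonzero Vandermonde determinant when $a=(1,\dots,1)$ and this symmetric part is diagonal with distinct entries. Hence~$\cU$ has full measure. By Lemma~\ref{lem:brackets},
\begin{equation}
\label{eq:hormander}
\partial_{p_1},\ \partial_{p_2}\text{ and }\cT-\partial_t\text{ generate every vector field on }(0,\infty)\times\cU.
\end{equation}

\begin{proof}
(i) By~\eqref{eq:T},
\[
[\partial_{p_1},\cT]=2p_1\partial_{\zeta_{11}}+\partial_s+R-\zeta_{11}\partial_{p_1},\qquad
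[\partial_{p_1},[\partial_{p_1},\cT]]=2\partial_{\zeta_{11}}.
\]
The three fields follow by subtraction.

(ii) The field~$R$ is now available. Since $Ra_\alpha=\frac{d}{d\alpha}a_\alpha$ and $[R,\nabla^\alpha]=\frac{d}{d\alpha}\nabla^\alpha$, the operator $\ad_R=[R,\cdot]$ acts on~$\cK_\alpha$ and~$\cN_\alpha$ as~$d/d\alpha$. As functions of~$\alpha$, the first field contains only the frequency~$1$, and the second one only the frequencies~$0$ and~$2$. Therefore
\[
\cK_0=-\frac13\ad_R^2\left(\ad_R^2+4\right)(\cK_0+\cN_0-\partial_t),\qquad
\cN_{\pi/2}=\cN_0+\frac12\ad_R^2\cN_0.
\]
This gives~$\cK_0$, $\cN_0-\partial_t$, $\cN_{\pi/2}-\partial_t$ and $\cLham=p_1\partial_s-\partial_sV\partial_{p_1}+\cK_0$.

We next introduce
\[
D_0=a\cdot\nabla_a-b\cdot\nabla_b,\qquad D_1=a\cdot\nabla_b+b\cdot\nabla_a.
\]
The bracket $[\cN_{\pi/2},\cN_0]$ sends the coordinate~$a$ to $-(bb^T-\Id)a$, the coordinate~$b$ to $(aa^T-\Id)b$, and~$Y$ to~$0$. In other words,
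\begin{equation}
\label{eq:C0}
[\cN_{\pi/2},\cN_0]=D_0+(a\cdot b)R.
\end{equation}
We thus obtain~$D_0$, and then
\[
D_1=\frac12[D_0,R],\qquad a\cdot\nabla_b=\frac{D_1+R}{2},\qquad
\partial_{aa^T}=\frac12[D_0,\cN_0],\qquad \partial_{bb^T}=-\frac12[D_0,\cN_{\pi/2}].
\]
This gives $\partial_{pp^T}=p_1^2\partial_{\zeta_{11}}+p_1\,a\cdot\nabla_b+\partial_{aa^T}$, as well as
\[
Q=\cN_0-\cN_{\pi/2}-\partial_{aa^T}+\partial_{bb^T}=Yb\cdot\nabla_b-Ya\cdot\nabla_a.
\]
The last claim follows by induction, since $[Y^ka\cdot\nabla_b,Q]=2Y^{k+1}a\cdot\nabla_b$.

(iii) As $[R,\partial_{b_i}]=\partial_{a_i}$, all the~$\partial_{p_i}$ are available. Denoting by~$(e_i)$ the canonical basis,
\begin{equation}
\label{eq:first_brackets}
[\partial_{p_i},\cT]=\partial_{\tht_i}-\zeta e_i\cdot\nabla_p+\partial_{e_ip^T+pe_i^T},\qquad
[\partial_{p_j},[\partial_{p_i},\cT]]=\partial_{e_ie_j^T+e_je_i^T}.
\end{equation}
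We obtain in turn all the directions of~$\zeta$, all those of~$\tht$, and~$\partial_t$.

(iv) Write $a'=(p_j)_{j\geq3}$ and $b_i'=(\zeta_{ji})_{j\geq3}$ for $i=1,2$. The second identity in~\eqref{eq:first_brackets} gives the three directions of the upper left $2\times2$ block of~$\zeta$. We remove these directions, as well as~$\partial_{p_1}$ and~$\partial_{p_2}$, from the first identity. This leaves
\[
X_i=\partial_{\tht_i}+R_i,\qquad R_i=a'\cdot\nabla_{b_i'}-b_i'\cdot\nabla_{a'},\qquad i=1,2.
\]
Now $[X_1,X_2]=b_2'\cdot\nabla_{b_1'}-b_1'\cdot\nabla_{b_2'}$ and $[X_2,[X_1,X_2]]=R_1$. Hence $\partial_s=X_1-[X_2,[X_1,X_2]]$.
\end{proof}

\subsection{Proof of ergodicity}
\label{sec:proof1}

Part~(iv) of Lemma~\ref{lem:brackets} cannot be used when the noise has rank one. We replace it by a nonlocal argument, which compares the points~$(s,q)$ and~$(s+\pi,q)$.

\begin{lemma}
\label{lem:rigidity}
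Let $F$ be locally integrable on $(0,\infty)\times\Xi$. If $\partial_{p_1}F=0$ and $(\cT-\partial_t)F=0$ in the sense of distributions, then~$F$ is constant almost everywhere.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:brackets}(i), $F$ does not depend on~$p_1$ and~$\zeta_{11}$, and it is invariant under the flow of $\partial_s+R$. The lemma follows at once if $d=1$. Otherwise, there is a locally integrable function~$\widetilde F$ such that
\[
F(t,s,q,a\cos s-b\sin s,\,a\sin s+b\cos s,\,Y)=\widetilde F(t,q,a,b,Y).
\]
The equation $(\cK_0+\cN_0-\partial_t)F=0$ becomes
\[
\left(a_s\cdot\nabla_q-\nabla_qV(s,q)\cdot\nabla^s+\cN_s-\partial_t\right)\widetilde F=0.
\]
The left hand side is a distribution in $(t,q,a,b,Y)$ which depends continuously on~$s$, so it vanishes for every $s\in\R$. When~$s$ is increased by~$\pi$, both~$a_s$ and~$\nabla^s$ change sign, while~$\cN_s$ does not change. Averaging the equations for~$s$ and $s+\pi$, we find that~$\widetilde F$ is annihilated by
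\[
\widetilde\cN_s=\cN_s+c_s(q)\cdot\nabla^s-\partial_t,\qquad
c_s(q)=\frac{\nabla_qV(s+\pi,q)-\nabla_qV(s,q)}{2}.
\]
These fields do not differentiate in~$q$. Moreover, the coefficients of~$\widetilde\cN_{s\pm\pi/2}$ depend on~$(a,b)$ only through~$a_{s\pm\pi/2}$, which is annihilated by~$\nabla^s$. The potential therefore drops out of the bracket:
\[
\big[\widetilde\cN_{s+\pi/2},\widetilde\cN_s\big]=\big[\cN_{s+\pi/2},\cN_s\big].
\]
For $s=0$, this bracket is given by~\eqref{eq:C0}. For $s=-\pi/4$, it is given by the same formula in the coordinates $(a+b)/\sqrt2$ and $(b-a)/\sqrt2$. Thus~$\widetilde F$ is annihilated by
\[
\cC_0=D_0+m_0R,\qquad \cC_1=D_1+m_1R,\qquad\text{where}\quad m_0=a\cdot b,\quad m_1=\frac{|b|^2-|a|^2}{2}.
\]
We have $[D_0,D_1]=2R$, $[D_0,R]=2D_1$ and $[R,D_1]=2D_0$, as well as
\[
Rm_0=-2m_1,\qquad Rm_1=2m_0,\qquad D_1m_0=-D_0m_1=|a|^2+|b|^2.
\]
It follows that
\[
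[\cC_0,\cC_1]-2m_0\cC_0-2m_1\cC_1=2\left(1-|a|^2-|b|^2\right)R.
\]
Hence $R\widetilde F=0$ on the open set $\{|a|^2+|b|^2\neq1\}$. This set has full measure and is preserved by the flow of~$R$. The function~$\widetilde F$ is therefore invariant under this flow, which means that $\partial_sF=0$.

By Lemma~\ref{lem:brackets}(ii), $\nabla_bF=0$ on $(0,\infty)\times\cU$. This set has full measure and is invariant under translations of~$b$, so~$F$ does not depend on~$b$. We conclude with Lemma~\ref{lem:brackets}(iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ergodic}]
We use a classical argument on weak limits for contractions~\cite{Foguel63}. Let~$f$ be bounded, and let~$g$ be the weak limit in~$L^2(\nu)$ of~$P_{t_k}f$ along a sequence $t_k\to\infty$. Then $F_t=P_tg$ is bounded, and it is the weak limit of~$P_{t_k+t}f$. For $h>0$, the operator $1-P_h^*P_h$ lies between~$0$ and~$1$, so that
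\[
\left\|(1-P_h^*P_h)P_tf\right\|^2\leq\|P_tf\|^2-\|P_{t+h}f\|^2\xrightarrow[t\to\infty]{}0.
\]
Hence $P_h^*F_{t+h}=F_t$. For a smooth compactly supported function~$\psi$, we thus have
\[
\langle F_{t+h}-F_t,\psi\rangle=\langle F_t,P_h^*\psi-\psi\rangle=-\langle F_{t+h},P_h\psi-\psi\rangle.
\]
Dividing by~$h$ and letting $h\to0$ gives
\[
\frac{d}{dt}\langle F_t,\psi\rangle=\langle F_t,\cL^*\psi\rangle=-\langle F_t,\cL\psi\rangle.
\]
This shows that $\langle F_t,\cLFD\psi\rangle=0$ and $(\cT-\partial_t)F=0$.

Since~$F$ is bounded, the first identity extends by truncation to products of a test function of~$(\tht,\xi)$ and a Hermite polynomial in~$p$. The Hermite polynomial of multi-index~$k$ is an eigenfunction of~$\cLFD$ with eigenvalue $-\sum_ik_i\lambda_i$. This eigenvalue is not zero when $k_1>0$. Therefore $\partial_{p_1}F=0$, and~$F$ is constant by Lemma~\ref{lem:rigidity}. Letting $t\to0$, we find $g=\nu(f)$.

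We have shown that~$P_tf$ converges weakly to~$\nu(f)$. As~$P_tf$ is uniformly bounded, the convergence holds against any function in~$L^1(\nu)$, which is the first claim. The stationary process is then ergodic. The second claim follows from Birkhoff's theorem, since the law of~$x_0$ is absolutely continuous with respect to~$\nu$.
\end{proof}

\section{Error estimates for the numerical scheme without injected noise}
\label{sec:scheme}

From now on, $d\geq2$, $\eta=1$ and~$J=0$. We state the error estimate in Section~\ref{sec:scheme_statement}. Its proof has two independent parts. In Section~\ref{sec:algebraic}, we write the observable as a derivative along the deterministic flow, plus a divergence in two noisy directions. In Section~\ref{sec:fluctuation}, we show that all functions of this form have small trajectory averages.

\subsection{Numerical scheme and main estimate}
\label{sec:scheme_statement}

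We consider the symmetric splitting scheme of~\cite[Section~3.2.2]{SS21}, with $\Gamma=0$:
\begin{equation}
\label{eq:scheme}
\left\{\begin{aligned}
p^{m+\frac12}&=\rme^{-\dt\,\xi^m/2}p^m,\\
\xi^{m+\frac12}&=\xi^m+\tfrac{\dt}{2}\left(p^{m+\frac12}\big(p^{m+\frac12}\big)^T-\Id\right),\\
\tht^{m+\frac12}&=\tht^m+\tfrac{\dt}{2}\,p^{m+\frac12},\\
\widetilde p^{\,m+\frac12}&=p^{m+\frac12}+\dt\,\widehat F_n\big(\tht^{m+\frac12},\omega_m\big),\\
\tht^{m+1}&=\tht^{m+\frac12}+\tfrac{\dt}{2}\,\widetilde p^{\,m+\frac12},\\
\xi^{m+1}&=\xi^{m+\frac12}+\tfrac{\dt}{2}\left(\widetilde p^{\,m+\frac12}\big(\widetilde p^{\,m+\frac12}\big)^T-\Id\right),\\
p^{m+1}&=\rme^{-\dt\,\xi^{m+1}/2}\,\widetilde p^{\,m+\frac12}.
\end{aligned}\right.
\end{equation}
The i.i.d.\ variables~$\omega_m$ encode the mini-batches. The initial condition $x^0=(\tht^0,p^0,\xi^0)$ is an independent standard Gaussian vector of the Euclidean space $\Xi=\R^d\times\R^d\times\Sym_d$.

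In the following assumptions, $k_0$ is a universal integer, and~$L\geq d$ is a single number which bounds all the parameters of the problem.

\begin{assumption}
\label{ass:V}
It holds $|V(0)|\leq L$ and, for all $\tht\in\R^d$,
\[
\tht\cdot\nabla V(\tht)\geq\frac{|\tht|}{L}-L,\qquad
|\nabla^kV(\tht)|\leq L(1+|\tht|)\quad\text{for }1\leq k\leq k_0.
\]
\end{assumption}

\begin{assumption}
\label{ass:noise}
With $A=\varepsilon(n)\dt\,\Sx/2$, the estimator of the force has the form
\[
\dt\,\widehat F_n(\tht,\omega)=-\dt\,\nabla V(\tht)+\sqrt{2\dt}\,A(\tht)^{1/2}Z(\tht,\omega),
\]
where~$A$ and~$Z$ are measurable, $Z(\tht,\cdot)$ is centered with identity covariance, and $|Z|\leq L$. Moreover, there are $\delta\geq0$ and a positive semidefinite matrix~$S$ with second largest eigenvalue $\lambda\in(0,L]$, such that $S\leq L\lambda\,\Id$ and
\[
\left|A(\tht)^{1/2}-S^{1/2}\right|\leq\delta\sqrt\lambda\,(1+|\tht|)\qquad\text{for all }\tht\in\R^d.
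\]
\end{assumption}

The matrix~$S$ is used only in the analysis, where it defines $\zeta$, $H$, $\nu$ and the operators of Section~\ref{sec:presentation}. The component of~$Z$ in the kernel of~$A(\tht)$ does not affect the scheme. It can be taken to be the projection of an independent vector of random signs. For $n=1$, this choice always gives $|Z|^2\leq\Nd+d$.

\begin{theorem}
\label{th:scheme}
There are universal constants~$k_0$ and~$C$ such that the following holds under Assumptions~\ref{ass:V} and~\ref{ass:noise}. Let~$\phi$ be an observable of the form
\begin{equation}
\label{eq:stein}
\phi-\int\phi\,d\pi=G\cdot\nabla V-\dv G,\qquad
|\nabla^kG(\tht)|\leq L(1+|\tht|)\quad\text{for }0\leq k\leq k_0.
\end{equation}
For a number of iterations~$M$, fix $\Lambda\geq C+L+\log(1+M\dt)$ and set
\[
\tau=\lambda M\dt,\qquad \kappa=\frac{\dt^2}{\lambda}+\sqrt{\lambda\dt}.
\]
If $\tau\geq1$ and $\tau(\delta^2+\kappa)\leq\Lambda^{-C}$, then, with probability at least $1-\rme^{-\Lambda}$,
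\begin{equation}
\label{eq:main}
\left|\frac1M\sum_{m=0}^{M-1}\phi\big(\tht^{m+\frac12}\big)-\int\phi\,d\pi\right|\leq\frac{\Lambda^C}{\sqrt\tau}.
\end{equation}
\end{theorem}

Condition~\eqref{eq:stein} involves only~$\pi$ and~$\phi$. One can take for~$G$ the gradient of the solution of the Poisson equation for the overdamped Langevin dynamics. No convexity is assumed, and any metastability of~$\pi$ shows up in the size of~$G$. We recall in Appendix~\ref{app:poisson} that~\eqref{eq:stein} holds, with a universal power of~$L$ in place of~$L$, when
\begin{equation}
\label{eq:convex}
\nabla^2V\geq L^{-1}\Id,\qquad |\nabla^{k+1}V|+|\nabla^k\phi|\leq L\quad\text{for }1\leq k\leq k_0+1.
\end{equation}

For the largest admissible~$\tau$, the error is at most a power of~$\Lambda$ times $\delta+\sqrt\kappa$. The term~$\delta$ plays the role of the projection error of~\cite{SS21}, here in a weighted uniform norm. The term~$\sqrt\kappa$ accounts for the time step and for the higher moments of the noise. For a fixed data set, $\lambda$ is proportional to~$\dt$, so that $\kappa\to0$ as $\dt\to0$. This leads to the following bound on the cost.

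\begin{corollary}
\label{cor:cost}
Suppose that Assumption~\ref{ass:V} and~\eqref{eq:convex} hold, and that $|Z|\leq L$. Suppose also that
\[
\left|\big(\varepsilon(n)\Sx(\tht)\big)^{1/2}-\Sigma_0^{1/2}\right|\leq\delta_0(1+|\tht|)
\]
for a positive semidefinite matrix~$\Sigma_0$ whose two largest eigenvalues lie in $[L^{-1},L]$. Let $\epsilon,\beta\in(0,1)$ and $\Lambda_0=L+\log\frac{1}{\epsilon\beta}$. There is a universal constant~$C'$ such that, if $\delta_0\leq\epsilon\Lambda_0^{-C'}$, one can choose~$\dt$ and
\[
M\leq\Lambda_0^{C'}\epsilon^{-6},
\]
depending only on $L,\epsilon,\beta$, so that the left hand side of~\eqref{eq:main} is at most~$\epsilon$ with probability at least $1-\beta$.
\end{corollary}

Consider for instance an exponential family in its natural parameter, with sufficient statistic~$\mathsf t$. The noise in the gradient is then a centered sum of values~$\mathsf t(x_i)$, which does not depend on~$\tht$. Hence $\delta_0=0$, although the posterior is in general not Gaussian. For $n=1$, the rank is at least two as soon as three of the points~$\mathsf t(x_i)$ are not collinear.

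\begin{proof}
We apply Theorem~\ref{th:scheme} with $S=\dt\,\Sigma_0/2$, with a universal power of~$L$ in place of~$L$, and with~$\Lambda$ a large universal power of~$\Lambda_0$. In terms of the original~$L$, it holds $\delta\leq\delta_0\sqrt L$ and $\kappa\leq3L\dt$. We choose
\[
\dt=\epsilon^2\Lambda^{-3C-4},\qquad M=\left\lceil2L\Lambda^{2C}\epsilon^{-2}\dt^{-2}\right\rceil.
\]
Then $\Lambda^{2C}\epsilon^{-2}\leq\tau\leq2L^2\Lambda^{2C}\epsilon^{-2}$. The conditions of the theorem hold when $\delta_0\leq\epsilon\Lambda^{-2C-2}$, and the right hand side of~\eqref{eq:main} is at most~$\epsilon$.
\end{proof}

\subsection{An algebraic substitute for the Poisson equation}
\label{sec:algebraic}

We call a function \emph{elementary} if it is a polynomial in the coordinates of~$p$ and~$\zeta$, and in the components of~$\nabla V$, of~$G$ and of their derivatives. We require that the degree and the order of the derivatives be bounded by a universal constant, and the coefficients by a universal power of~$d$. We call a function~$\varphi$ \emph{decomposable} if
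\begin{equation}
\label{eq:decomposition}
\varphi=\cT u+\partial_{p_1}^*v_1+\partial_{p_2}^*v_2
\end{equation}
for some elementary functions $u,v_1,v_2$.

\begin{proposition}
\label{prop:decomposition}
The functions $G\cdot\nabla V-\dv G$, $|p|^2-d$ and $|\zeta|^2-d(d+1)/2$ are decomposable.
\end{proposition}

Only the first function is needed for Theorem~\ref{th:scheme}. The other two are used in Section~\ref{sec:TV}.

\begin{proof}
Consider the vector fields~$X$ with elementary coefficients such that~$X^*g$ is decomposable for every elementary~$g$. They include~$\cT$, $\partial_{p_1}$ and~$\partial_{p_2}$. By~\eqref{eq:adjoint}, $X^*g$ is itself elementary. In view of the identities
\[
(\psi X)^*g=X^*(\psi g),\qquad [X,X']^*g=X'^*(X^*g)-X^*(X'^*g),
\]
they also include every field generated in bounded length by these three. Indeed, each operation only increases the universal constants in the definition of elementary functions. The coefficients in the proof of Lemma~\ref{lem:brackets} do not depend on~$t$, so the lemma remains true when~$\partial_t$ is deleted. By parts~(iv) and~(ii), the functions
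\[
\cLham g,\qquad \cLNH g=\cT g-\cLham g,\qquad \partial_{pp^T}^*\,g
\]
are decomposable for every elementary~$g$.

The first two claims now follow from
\[
\cLham(p\cdot G)=p^T(\nabla G)p-G\cdot\nabla V,\qquad
\cLNH\Tr(\zeta\nabla G)=p^T(\nabla G)p-\dv G,\qquad
\cLNH\Tr\zeta=|p|^2-d.
\]
For the last one, we compute
\[
\begin{aligned}
\partial_{pp^T}^*\Tr\zeta&=(p^T\zeta p)\Tr\zeta-|p|^2,&\qquad
\cLNH\big(|p|^2\Tr\zeta\big)&=|p|^4-d|p|^2-2(p^T\zeta p)\Tr\zeta,\\
\cLNH\big(p^T\zeta p\big)&=|p|^4-|p|^2-2|\zeta p|^2,&
\tfrac13\cLNH\Tr(\zeta^3)&=|\zeta p|^2-|\zeta|^2.
\end{aligned}
\]
Modulo decomposable functions, the first line gives $|p|^4\equiv(d+2)|p|^2$. The second line then gives $|\zeta|^2\equiv|\zeta p|^2\equiv(d+1)|p|^2/2\equiv d(d+1)/2$.
\end{proof}

\subsection{Trajectory averages of decomposable functions}
\label{sec:fluctuation}

We write $h=\dt$ for short, and we observe the scheme at the moment when the noise is added:
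\[
y^m=\left(\tht^{m+\frac12},\ p^{m+\frac12}-\tfrac h2\nabla V\big(\tht^{m+\frac12}\big),\ \xi^{m+\frac12}\right).
\]
We introduce the actual noise and its counterpart with constant covariance,
\[
\chi(\tht,\omega)=\sqrt{2h}\,A(\tht)^{1/2}Z(\tht,\omega),\qquad
\overline\chi(\tht,\omega)=\sqrt{2h}\,S^{1/2}Z(\tht,\omega).
\]
The scheme~\eqref{eq:scheme} then reads
\begin{equation}
\label{eq:yz}
z^m=y^m+\left(0,\chi\big(\tht^{m+\frac12},\omega_m\big),0\right),\qquad y^{m+1}=\Psi(z^m).
\end{equation}
Here~$\Psi$ is a diffeomorphism of~$\Xi$. It is the symmetric composition of the exact flows of the four fields $-\nabla V\cdot\nabla_p$, $p\cdot\nabla_\tht$, $\partial_{pp^T-\Id}$ and $-\xi p\cdot\nabla_p$.

\begin{proposition}
\label{prop:averages}
For every $C_0\geq1$, there is a constant~$C$, depending only on~$C_0$, with the following property. Suppose that Assumptions~\ref{ass:V} and~\ref{ass:noise} hold, and that $\Lambda$ and~$M$ satisfy the conditions of Theorem~\ref{th:scheme}. Let~$\varphi$ be given by~\eqref{eq:decomposition}, where $u,v_1,v_2$ are any $C^3$ functions whose derivatives of order~$0$ to~$3$ are bounded by~$\Lambda^{C_0}$ on the ball $\{|x|\leq2\Lambda^7\}$. Then, with probability at least $1-\rme^{-\Lambda}$,
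\[
\left|\frac1M\sum_{m=0}^{M-1}\varphi(y^m)\right|\leq\frac{\Lambda^C}{\sqrt\tau}.
\]
The same is true if the initial condition is chosen so that~$y^0$ has law~$\nu$.
\end{proposition}

If~$k_0$ is large enough, the elementary functions given by Proposition~\ref{prop:decomposition} satisfy these bounds with a universal~$C_0$, because $d\leq L\leq\Lambda$ and $|S|\leq\Lambda^{5/2}$. Theorem~\ref{th:scheme} therefore follows from Propositions~\ref{prop:decomposition} and~\ref{prop:averages}.

To prove Proposition~\ref{prop:averages}, we compare the chain with a chain running backward in time. In the latter, the law of the mini-batch is tilted according to a measurable function $f:\Xi\to\R^d$ of our choice. For $z=(\tht,p,\xi)$, we define a probability density with respect to the law of~$\omega$ by
\[
\mathsf q_f(\omega|z)=\frac{\exp\big(\overline\chi(\tht,\omega)\cdot(p+f(z))\big)}{\E_{\omega'}\exp\big(\overline\chi(\tht,\omega')\cdot(p+f(z))\big)},
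\]
and we set
\[
\cE_m^f=H(y^m)-H(y^{m+1})+\log\det\nabla\Psi(z^m)+\log\mathsf q_f(\omega_m|z^m).
\]
We denote by~$\rho_0$ the positive density of~$y^0$, and we identify~$\nu$ with its density.

\begin{lemma}
\label{lem:fluctuation}
For all measurable~$f,g$ and all $m\geq0$,
\[
\E\left[\frac{\nu(y^0)}{\rho_0(y^0)}\exp\left(g(y^m)+\sum_{j=0}^{m-1}\cE_j^f\right)\right]=\int_\Xi\rme^g\,d\nu.
\]
\end{lemma}

\begin{proof}
The terms involving~$H$ telescope, so the left hand side is equal to
\[
\E_{\omega_0,\dots,\omega_{m-1}}\int_\Xi\rme^{g(y^m)}\nu(y^m)\prod_{j<m}\Big[\mathsf q_f(\omega_j|z^j)\det\nabla\Psi(z^j)\Big]\,dy^0.
\]
For fixed~$\omega_j$, the map $y^j\mapsto z^j$ is a bijection which preserves the Lebesgue measure. The change of variables $y^0\mapsto y^m$ thus absorbs the determinants. After this change, $z^j$ is a function of~$y^m$ and $\omega_{j+1},\dots,\omega_{m-1}$ only. We integrate in $\omega_0,\omega_1,\dots,\omega_{m-1}$, in this order, and each factor~$\mathsf q_f$ contributes~$1$.
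\end{proof}

In the rest of this section and in Appendix~\ref{app:consistency}, we set $r=\Lambda^7$. The notation~$\cO(e)$ stands for a quantity bounded by~$\Lambda^{C_1}e$, where~$C_1$ depends on~$C_0$ but \emph{not on~$C$}. The constant~$C$ is chosen last. Note that $h=(h^2/\lambda)^{1/3}(\sqrt{\lambda h})^{2/3}\leq\kappa$, so that $h$, $\sqrt{\lambda h}$ and~$\delta^2$ are all at most~$\Lambda^{-C}$. We write $\nabla_p^*f=p\cdot f-\dv_pf$, and~$\E_m$ for the expectation over~$\omega_m$. The following expansions are proved in Appendix~\ref{app:consistency}.

\begin{lemma}
\label{lem:one_step}
Suppose that~$C$ is large enough and $|y^m|\leq r$. Then $y^{m+1}=z^m+\cO(h)$, $z^m=y^m+\cO(\sqrt h)$ and
\begin{equation}
\label{eq:step_u}
\E_m\left[u(y^{m+1})-u(y^m)\right]=h\,\cL u(y^m)+\cO\big(h(\delta+\kappa)\big).
\end{equation}
Suppose moreover that~$f$ and its first two derivatives are~$\cO(\vartheta)$ on $\{|x|\leq2r\}$, with $0\leq\vartheta\leq1$. Then, with $e=\vartheta+\delta+\sqrt\kappa$,
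\begin{equation}
\label{eq:step_E}
\E_m\big[\cE_m^f\big]=-2h\,\nabla_p^*(Sf)(y^m)+\cO(\lambda he^2),\qquad
\cE_m^f=\cO\big(\sqrt{\lambda h}\,e\big).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:averages}]
Let $\varsigma=\min\{m\geq0\,|\,|y^m|>r\}$. All the martingales below are stopped at~$\varsigma$. We say that an event is \emph{typical} if its probability is at least $1-\rme^{-4\Lambda}$. By the maximal Azuma--Hoeffding inequality, a martingale in~$\R$ or~$\R^d$ with~$k$ increments bounded by~$B$ typically stays within $\cO(B\sqrt k)$ of its initial value. By Lemma~\ref{lem:fluctuation} and Markov's inequality, for given $f,g,m$, it typically holds
\begin{equation}
\label{eq:markov}
g(y^m)+\sum_{j<m}\cE_j^f\leq\log\frac{\rho_0(y^0)}{\nu(y^0)}+\log\int_\Xi\rme^g\,d\nu+4\Lambda.
\end{equation}

\paragraph{Step 1: the right hand side of~\eqref{eq:markov}.}
We claim that, typically,
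\begin{equation}
\label{eq:initial}
\log\frac{\rho_0(y^0)}{\nu(y^0)}\leq2\Lambda^5.
\end{equation}
This is obvious if $\rho_0=\nu$. Otherwise~$x^0$ is a standard Gaussian vector in dimension at most~$2\Lambda^2$. Typically $|x^0|\leq4\Lambda$, and then $|y^0|\leq5\Lambda$. The map $x^0\mapsto y^0$ has Jacobian $\rme^{-h\Tr\xi^0/2}$. The left hand side of~\eqref{eq:initial} is thus at most $H(y^0)+h\Tr\xi^0/2$. The claim follows from Assumption~\ref{ass:V} and $|S|^2\leq\Lambda^5$.

Next, set $\ell(\tht)=|\tht|/(2L)$. The field $\tht\,\rme^{\ell}\pi$ points outward on spheres, so its divergence has a nonnegative integral on each centered ball~$\mathsf B$. With Assumption~\ref{ass:V}, this gives $\int_{\mathsf B}(\ell-L-d)\rme^\ell\,d\pi\leq0$. Since $(\ell-c)\rme^\ell\geq\rme^\ell-\rme^c$ for every~$c$, we obtain $\int\rme^\ell\,d\pi\leq\rme^{L+d}$. The variables~$p$ and~$\zeta$ are standard Gaussian under~$\nu$, and therefore
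\begin{equation}
\label{eq:exp_moment}
\log\int_\Xi\rme^{|x|/(2L)}\,d\nu\leq\Lambda^3.
\end{equation}

\paragraph{Step 2: the chain stays in the ball.}
We take $f=0$ and $e=\delta+\sqrt\kappa$, so that $\tau e^2\leq2\Lambda^{-C}$. By~\eqref{eq:step_E}, typically,
\[
\sum_{j<m}\cE_j^0\geq-\cO\left(\tau e^2+\sqrt\tau\,e\right)\geq-1\qquad\text{for all }m\leq\min(M,\varsigma).
\]
We cut $\{0,\dots,M\}$ into blocks of $k=\lfloor\Lambda^{-C_2}/h\rfloor$ steps. Before~$\varsigma$, each increment of~$y^m$ is the sum of a centered term~$\cO(\sqrt h)$ and of a term~$\cO(h)$. Within a given block, the stopped chain thus typically moves by at most $\cO(\sqrt{kh})$. We fix~$C_2$, depending only on~$C_0$, so that this is at most~$1$. Note that $k\geq1$ if $C\geq C_2$.

At the first index~$m$ of each block, we use~\eqref{eq:markov} with $g(x)=|x|/(2L)$. If $m\leq\varsigma$, then \eqref{eq:initial} and~\eqref{eq:exp_moment} give $|y^m|\leq6L\Lambda^5\leq r/2$. When all these typical events occur, $\varsigma\leq M$ would imply $|y^\varsigma|\leq r/2+1$, which is impossible. Hence $\varsigma>M$.

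\paragraph{Step 3: the averages.}
Let $w=\nabla_pu+(v_1/\lambda_1,v_2/\lambda_2,0,\dots,0)$. Since $\cL=\cT-\nabla_p^*S\nabla_p$,
\[
\varphi=\cL u+\nabla_p^*(Sw).
\]
We treat the two terms separately, on the event $\{\varsigma>M\}$. For the first one, we sum~\eqref{eq:step_u}. The increments of~$u(y^m)$ are~$\cO(\sqrt h)$, and $Mh\geq\tau/L$. So, typically,
\[
\frac1M\sum_{m<M}\cL u(y^m)=\cO\left(\frac{1}{Mh}+\frac{1}{\sqrt{Mh}}+\delta+\kappa\right)=\cO\big(\tau^{-1/2}\big).
\]
For the second one, we take $f=\pm\tau^{-1/2}\lambda w$. Since $\lambda=\lambda_2\leq\lambda_1$ and $\lambda\leq L$, Lemma~\ref{lem:one_step} applies with $\vartheta=\tau^{-1/2}$, and then $e\leq3\tau^{-1/2}$. Summing~\eqref{eq:step_E} and using $\lambda h=\tau/M$, we typically have
\[
\sum_{m<M}\cE_m^f=\mp\frac{2\sqrt\tau}{M}\sum_{m<M}\nabla_p^*(Sw)(y^m)+\cO(1).
\]
By~\eqref{eq:markov} with $g=0$ and by~\eqref{eq:initial}, the left hand side is at most~$\cO(1)$ for both signs. The average of $\nabla_p^*(Sw)$ is therefore~$\cO(\tau^{-1/2})$.

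We have used two typical events per block, and seven others. There are at most $1+2Mh\Lambda^{C_2}\leq\rme^{2\Lambda}$ blocks, since $Mh\leq\rme^\Lambda$ and $\Lambda\geq C$. All these events occur together with probability at least $1-\rme^{-\Lambda}$.
\end{proof}

\section{Convergence rates for the continuous dynamics}
\label{sec:TV}

We return to the SDE~\eqref{eq:AdL}, with a constant matrix $A(\tht)=S$ of rank at least two. We keep Assumption~\ref{ass:V}, and we take~$L$ so large that $\lambda\leq L$ and $S\leq L\lambda\,\Id$. The law~$\mu_0$ of~$x_0$ is either the standard Gaussian measure or~$\nu$. We transfer the estimate on averages to this setting in Section~\ref{sec:cont_averages}, and deduce the convergence of the law in Section~\ref{sec:cont_law}.

\subsection{Trajectory averages}
\label{sec:cont_averages}

\begin{corollary}
\label{cor:continuous}
Let $T\geq2/\lambda$ and $\Lambda\geq C+L+\log(1+T)$. Let~$\varphi$ be as in Proposition~\ref{prop:averages}; for instance $\varphi=\phi-\int\phi\,d\pi$ with~$\phi$ as in~\eqref{eq:stein}. Then
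\[
\Prob\left(\left|\frac1T\int_0^T\varphi(x_t)\,dt\right|>\frac{\Lambda^C}{\sqrt{\lambda T}}\right)\leq\rme^{-\Lambda}.
\]
\end{corollary}

There is now no upper bound on~$T$.

\begin{proof}
We apply Proposition~\ref{prop:averages} to the chain~\eqref{eq:yz} with $A=S$, with~$Z$ a vector of independent random signs, and with $h=T/M$. Then $\delta=0$, and $\kappa\to0$ as $M\to\infty$. By the diffusion approximation theorem, the discrete average converges in law to the continuous one. The bound on the probability of an open set passes to the limit.
\end{proof}

\subsection{Convergence in total variation}
\label{sec:cont_law}

\begin{theorem}
\label{th:TV}
There is a universal constant $c>0$ such that, in the setting of this section,
\[
\int_\Xi\left\|P_t(x,\cdot)-\nu\right\|_{\rm TV}\,\mu_0(dx)\leq C_{V,S}\exp(-t^c)\qquad\text{for all }t\geq0,
\]
where the constant $C_{V,S}$ is finite and depends only on~$V$ and~$S$.
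\end{theorem}

With $\mu_0=\nu$, the theorem bounds $P_t-\nu$ as an operator from~$L^\infty(\nu)$ to~$L^2(\nu)$. By interpolation and integration in time, $\cL^{-1}$ is bounded from the centered functions of~$L^\varrho(\nu)$ to~$L^2(\nu)$, for every $\varrho>2$. This is a weaker form of the resolvent bound assumed in~\cite{SS21}, obtained here for a singular noise.

\begin{proof}
We show that the process spends most of its time in a compact subset of~$\cU$, on which two copies can be coupled.

\paragraph{Step 1: a characterization of~$\nu$.}
Let~$\mu$ be a probability measure on~$\Xi$ such that
\begin{equation}
\label{eq:constraints}
\mu(\cT\psi)=\mu\big(\partial_{p_1}^*\psi\big)=\mu\big(\partial_{p_2}^*\psi\big)=0\qquad\text{for all }\psi\in C_c^\infty(\Xi).
\end{equation}
We claim that $\mu=\nu$. The distribution $F=\rme^H\mu$ is annihilated by $\cT$, $\partial_{p_1}$ and~$\partial_{p_2}$. By~\eqref{eq:hormander}, it is locally constant on~$\cU$. By Lemma~\ref{lem:brackets}, it is annihilated by~$\cN_0$ on the whole of~$\Xi$. Since $\cN_0H=\dv\cN_0=-\Tr Y$, the flow of~$\cN_0$ is complete and preserves~$\mu$.

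Suppose that $x\notin\cU$. The orthogonal complement of the span of $a,Ya,Y^2a,\dots$ is then not trivial, and it is invariant under the symmetric matrix~$Y$. It contains a unit vector~$v$ with $Yv=\sigma v$ for some $\sigma\in\R$. Along the flow of~$\cN_0$,
\[
\frac{d}{dt}(v\cdot a)=-(Yv)\cdot a,\qquad \frac{d}{dt}(Yv)=(v\cdot a)a-v.
\]
These equations are linear and homogeneous in the unknowns $v\cdot a$ and $Yv-(\sigma-t)v$, which vanish initially. Hence $Yv=(\sigma-t)v$ at all times, and the trajectory goes to infinity. By the Poincar\'e recurrence theorem, $\mu(\Xi\setminus\cU)=0$. Thus~$F$ is a locally integrable function, and it is constant by Lemma~\ref{lem:rigidity}.

\paragraph{Step 2: the time spent in a compact set.}
We choose a compact set $K\subset\cU$ whose interior~$K^\circ$ satisfies $\nu(K^\circ)>3/4$. The function
\[
U=\tht\cdot\nabla V+|p|^2+|\zeta|^2-2d-\frac{d(d+1)}{2}
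\]
has compact sublevel sets. It is decomposable, by Proposition~\ref{prop:decomposition} with $G(\tht)=\tht$. The set~$\mathscr M$ of probability measures~$\mu$ with $\mu(U)\leq1$ and $\mu(K^\circ)\leq3/4$ is weakly compact, and it does not contain~$\nu$. By Step~1 and compactness, there are $\epsilon_0>0$ and finitely many functions $\varphi_1,\dots,\varphi_k$, of the forms appearing in~\eqref{eq:constraints}, such that
\[
\max_{1\leq i\leq k}|\mu(\varphi_i)|\geq\epsilon_0\qquad\text{for all }\mu\in\mathscr M.
\]
We apply Corollary~\ref{cor:continuous} to $U,\varphi_1,\dots,\varphi_k$, with $\Lambda=T^c$ and $c=1/(4C)$. For large~$T$, its assumptions hold with a universal~$C_0$, so that~$c$ is universal. Outside an event of probability $(k+1)\rme^{-T^c}$, the averages of these functions on~$[0,T]$ are at most $\lambda^{-1/2}T^{-1/4}$ in absolute value. For large~$T$, the empirical measure is then not in~$\mathscr M$, although it satisfies the constraint on~$U$. Therefore
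\begin{equation}
\label{eq:occupation}
\Prob\left(\frac1T\int_0^T\mathbf 1_K(x_t)\,dt\leq\frac34\right)\leq(k+1)\,\rme^{-T^c}.
\end{equation}

\paragraph{Step 3: a coupling condition on~$K$.}
H\"ormander's theorem~\cite{Hormander67} states that an operator $X_0+\sum_iX_i^2$ is hypoelliptic on any open set where the fields~$X_0,X_1,\dots$ and their brackets span the tangent space. By~\eqref{eq:hormander}, it applies to $\cL-\partial_t$ on $(0,\infty)\times\cU$. Bounded solutions of $(\cL-\partial_t)F=0$ are thus smooth there. By the closed graph theorem, their gradients are bounded on compact sets in terms of~$\|F\|_\infty$. Applying this to~$P_tf$ for bounded continuous~$f$, we see that $x\mapsto P_1(x,\cdot)$ is continuous in total variation on~$\cU$.

We choose a ball $\mathsf B\subset\cU$ such that $\|P_1(x,\cdot)-P_1(x',\cdot)\|_{\rm TV}\leq1/2$ for $x,x'\in\mathsf B$. The functions $P_t\mathbf 1_{\mathsf B}$, $t\geq1$, are locally equicontinuous on~$\cU$. By Theorem~\ref{th:ergodic}, they converge weakly to $\nu(\mathsf B)>0$, hence uniformly on~$K$. It follows that there are $t_0,\alpha>0$ such that
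\[
\|P_{t_0}(x,\cdot)-P_{t_0}(x',\cdot)\|_{\rm TV}\leq1-\alpha\qquad\text{for all }x,x'\in K.
\]

\paragraph{Step 4: conclusion.}
We start two copies of the dynamics from independent initial conditions with laws~$\mu_0$ and~$\nu$. They evolve independently until both are in~$K$. We then make an attempt of duration~$t_0$, coupling the two paths so that their endpoints agree with probability at least~$\alpha$. After a success the copies move together, and after a failure the procedure is repeated.

If each copy spends more than $3T/4$ in~$K$ during~$[0,T]$, they are in~$K$ simultaneously for a time larger than~$T/2$. If they differ at time~$T$, at least $T/(2t_0)-1$ attempts must then have failed. By~\eqref{eq:occupation}, the probability that they differ at a large time~$T$ is at most
\[
2(k+1)\,\rme^{-T^c}+(1-\alpha)^{T/(2t_0)-1}.
\]
Conditionally on the initial point~$x$ of the first copy, the laws of the two copies at time~$T$ are $P_T(x,\cdot)$ and~$\nu$. The theorem follows from the coupling inequality.
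\end{proof}

\section{Discussion and perspectives}
\label{sec:discussion}

The friction matrix of AdL was introduced to cancel an anisotropic noise. We have shown that it also transmits randomness from any noisy direction to all the others, without help from the potential. Injected noise is then unnecessary for ergodicity. With two noisy directions, it is also unnecessary for a cost which is polynomial in the dimension.

Our estimates have several limitations. The universal exponents have not been optimized and are large, so they say nothing about whether removing the injected noise is advantageous in practice. For a noise of rank one, we obtain no rate. For a singular noise of higher rank, we do not know whether the generator has a spectral gap in~$L^2(\nu)$. Finally, Theorem~\ref{th:scheme} concerns a finite number of iterations, and it does not assert that the scheme has an invariant measure.

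When the covariance varies strongly with~$\tht$, Sekkat and Stoltz expand the friction on a basis of functions. It would be interesting to know whether this extended dynamics is also ergodic for every nonzero noise. The main case is that of a low rank covariance whose range rotates with~$\tht$, as is expected for neural networks. Lemma~\ref{lem:fluctuation} is insensitive to such a dependence, but the brackets of Section~\ref{sec:brackets} would then involve the geometry of the noisy directions.

\appendix

\section{Consistency estimates}
\label{app:consistency}

We prove Lemma~\ref{lem:one_step}. We write $y=y^m=(\tht,p,\xi)$, $z=z^m$ and $y'=y^{m+1}$. Functions are evaluated at~$y$ unless stated otherwise. By Assumption~\ref{ass:noise},
\[
S=\cO(\lambda),\qquad A(\tht)-S=\cO(\lambda\delta),\qquad
\chi,\overline\chi=\cO\big(\sqrt{\lambda h}\big),\qquad \chi-\overline\chi=\cO\big(\delta\sqrt{\lambda h}\big).
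\]
The four fields which define~$\Psi$ are~$\cO(1)$ on $\{|x|\leq2r\}$, together with their first four derivatives. For large~$C$, all the intermediate points of the step lie in this ball, and $y'=z+\cO(h)$. Also $z=y+\cO(\sqrt h)$, since $\lambda\leq L$. The sum of the four fields is
\[
\cB=\cT-Sp\cdot\nabla_p,\qquad\text{and}\qquad \cL=\cB+\Tr\big(S\nabla_p^2\big).
\]

\subsection{Proof of~\eqref{eq:step_u}}

Taylor expansions give
\[
u(y')=u(z)+h\,\cB u(y)+\cO\big(h^2+h\sqrt{\lambda h}\big),\qquad
u(z)=u+\chi\cdot\nabla_pu+\frac12\chi^T(\nabla_p^2u)\chi+\cO\big((\lambda h)^{3/2}\big).
\]
Both remainders are~$\cO(h\kappa)$. We conclude with $\E_m[\chi]=0$ and $\E_m[\chi\chi^T]=2hS+\cO(h\delta)$.

\subsection{Proof of~\eqref{eq:step_E}}

We split~$\cE_m^f$ into three contributions.

The first one comes from~$\Psi$. We add a real variable~$\ell$ and replace each of the four fields~$X$ by $X+(\dv X)\partial_\ell$. The increment of~$\ell$ under the composition of their flows is $\log\det\nabla\Psi$. A symmetric composition agrees with the flow of the sum of the fields up to~$\cO(h^3)$, since their Taylor expansions in~$h$ coincide to second order. Along the latter flow, the derivative of $\ell-H$ is $\dv\cB-\cB H=p^TSp-\Tr S$. This function and its gradient are~$\cO(\lambda)$. Therefore
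\[
H(z)-H(y')+\log\det\nabla\Psi(z)=h\left(p^TSp-\Tr S\right)+\cO\big(h^3+\lambda h^2+(\lambda h)^{3/2}\big).
\]

The second one comes from the noise: $H(y)-H(z)=-p\cdot\chi-|\chi|^2/2$.

The third one comes from the tilted law. We expand~$f(z)$ around~$y$, and the logarithm of the denominator of~$\mathsf q_f$ to second order. Using $\E_m[\overline\chi]=0$ and $\E_m[\overline\chi\,\overline\chi^T]=2hS$, we obtain
\[
\log\mathsf q_f(\omega_m|z)=\overline\chi\cdot(p+f)+\overline\chi\cdot\chi+\overline\chi\cdot(\chi\cdot\nabla_p)f-h(p+f)^TS(p+f)+\cO\big((\lambda h)^{3/2}\big).
\]

All the remainders are~$\cO(\lambda h\kappa)$. The sum of the three contributions is thus
\[
\begin{aligned}
\cE_m^f={}&(\overline\chi-\chi)\cdot p+\overline\chi\cdot f+\left(\tfrac12|\overline\chi|^2-h\Tr S\right)\\
&+\overline\chi\cdot(\overline\chi\cdot\nabla_p)f-2h\,p^TSf\\
&+\overline\chi\cdot\big((\chi-\overline\chi)\cdot\nabla_p\big)f-\tfrac12|\chi-\overline\chi|^2-hf^TSf+\cO(\lambda h\kappa).
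\end{aligned}
\]
The first line is centered. The mean of the second line is $2h\dv_p(Sf)-2h\,p^TSf=-2h\nabla_p^*(Sf)$. The third line is $\cO\big(\lambda h(\vartheta\delta+\delta^2+\vartheta^2+\kappa)\big)=\cO(\lambda he^2)$. This proves the first part of~\eqref{eq:step_E}. For the second part, note that the first two terms are $\cO\big(\sqrt{\lambda h}(\delta+\vartheta)\big)$. All the others are~$\cO(\lambda h)$, and $\lambda h\leq\sqrt{\lambda h}\,\kappa\leq\sqrt{\lambda h}\,e$.

\section{The overdamped Poisson equation for log-concave targets}
\label{app:poisson}

We recall why~\eqref{eq:convex} implies~\eqref{eq:stein}. The argument is standard; see~\cite{MG16} for derivatives up to order three. Let~$\Theta_t(\tht)$ solve
\[
d\Theta_t=-\nabla V(\Theta_t)\,dt+\sqrt2\,dW_t,\qquad \Theta_0=\tht.
\]
Its derivative of order~$k$ with respect to~$\tht$ satisfies
\[
\frac{d}{dt}\nabla^k\Theta_t=-\nabla^2V(\Theta_t)\nabla^k\Theta_t+r_k(t).
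\]
Here $r_1=0$. For $k\geq2$, $r_k$ is a sum of products of one derivative of~$V$, of order between~$3$ and $k+1$, with at least two derivatives of~$\Theta_t$ of order less than~$k$. We claim that $|\nabla^k\Theta_t|\leq L^{c_k}\rme^{-t/L}$ for $1\leq k\leq k_0+1$, with universal exponents~$c_k$. For $k=1$, this follows from $\nabla^2V\geq L^{-1}\Id$. If it holds up to order $k-1$, then~$|r_k(t)|$ is bounded by a power of~$L$ times~$\rme^{-2t/L}$, and Duhamel's formula gives the bound at order~$k$.

The function
\[
\Phi(\tht)=\int_0^\infty\left(\E\big[\phi(\Theta_t(\tht))\big]-\int\phi\,d\pi\right)dt
\]
is therefore well defined, and its derivatives of order~$1$ to $k_0+1$ are bounded by a universal power of~$L$. It solves $\nabla V\cdot\nabla\Phi-\Delta\Phi=\phi-\int\phi\,d\pi$. We can thus take $G=\nabla\Phi$ in~\eqref{eq:stein}.

\end{document}
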